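# Averaged Online BFGS Attains the Kalman Rate for Well-Specified Linear Regression, Regardless of Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that BFGS, given one noisy observation per step, attains the optimal statistical rate for online linear regression in dimension $p$. The iteration is the textbook one, with exact line search on the latest observation. Its matrix is never damped, regularized or reset. The output is an average of the $n$ iterates, with scalar weights computed from $O(\log n)$ unlabeled covariates. We assume i.i.d. observations, conditionally centered noise with variance at most $\sigma^2$, covariates with bounded kurtosis and a logarithmic moment of their norm, and a small enough initial matrix. Once $n$ exceeds a constant multiple of $p$, the excess risk is $O(\sigma^2p/n)$ outside an event of small probability. Neither the constant nor the required sample size depends on the condition number, even logarithmically. If also $p\to\infty$, $n/p\to\infty$, the noise variance is constant and the whitened covariate norm concentrates, the risk is $(2+o(1))\sigma^2p/n$. Shortening the steps then brings the factor 2 arbitrarily close to the optimal value 1. The proofs use a conservation law for the error and a new determinant potential. They require no uniform bounds on the eigenvalues of the BFGS matrix, and such bounds can fail under our assumptions.

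## 1. Introduction

In online least squares, copies of a pair $(X,Y)\in\mathbb R^p\times\mathbb R$ arrive one at a time, and the task is to solve

$$\min_\beta\ \mathbb E\left[(Y-X'\beta)^2\right].\tag{1}$$

With noise variance $\sigma^2$, the best possible excess risk after $n$ observations has order $\sigma^2p/n$ [13]. Averaged and accelerated stochastic gradient descent (SGD) reach this level, but their guarantees require a sample size polynomial in the condition number of $Q=\mathbb E[XX']$ [1, 7]. The Gauss–Newton approach, known as recursive least squares or Kalman-based SGD (k-SGD), is insensitive to conditioning [14].

Stochastic quasi-Newton methods [20] aim for the same insensitivity using gradient differences. The analyses we know for a data stream and a fixed batch size do not establish it. They pass through uniform eigenvalue bounds on the quasi-Newton matrix. These bounds are enforced by regularization [11, 21], derived from strong convexity of the sampled losses [4, 12], or assumed [10], and the resulting guarantees do not improve on those of SGD. Other results use growing batches [3] or the full objective [8, 17].

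Wang and Patel [22] identified what this costs in linear regression. Each stochastic L-BFGS result they survey excludes (1), needs batches larger than $p$, or adds tuning parameters. The proofs also keep the latest observation out of the Hessian estimate. Wang and Patel therefore left BFGS for a reduced-memory k-SGD. They proved an $O(1/n)$ rate for it, provided that the step size exceeds a threshold depending on the conditioning.

We ask whether these obstacles belong to BFGS itself or to its analysis. For full-memory BFGS and well-specified regression, we remove them. Our contributions are as follows.

1. We show that single-observation BFGS with exact line search conserves error energy on every data sequence. Its inverse Hessian estimate bounds the second moment of its error, as in a Kalman filter (Theorem 1).
2. Under moment conditions on the covariates and with a small initial matrix, we prove that a weighted average of the iterates has risk $O(\sigma^2p/n)$ for $n\gtrsim p$, outside an event of small probability. The condition number does not appear (Theorem 2).
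3. We find the exact constant in high dimension, when the noise variance is constant and the covariate norm concentrates. It equals 2 for exact line search and approaches 1 for shortened steps (Theorem 3).

To our knowledge, Theorem 2 is the first finite-sample, minimax-rate guarantee for stochastic BFGS that is free of the condition number. The method stores a $p\times p$ matrix, so we claim no computational advantage over k-SGD.

Several ingredients have earlier sources. Up to the normalization of the matrix, the single-observation recursion is the quasi-Newton adaptive filter of de Campos and Antoniou [6], who studied its stability; see also [2]. Our conservation law follows the energy relations of Rupp and Sayed for gradient and Gauss–Newton filters [18, 19]. Trace and determinant arguments for BFGS are due to Powell [16] and to Byrd and Nocedal [5], and iterate averaging is classical [15]. What we add is a way to turn the conservation law into a risk bound, and a modified determinant that does not depend on how small the initial matrix is.

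## 2. Method & Algorithms

Let $f_k(\beta)=\frac12(Y_k-X_k'\beta)^2$. Fix $\beta_0\in\mathbb R^p$ and $B_0\succ0$, and write $H_k=B_k^{-1}$. Online BFGS computes

$$s_k=-\alpha_kH_{k-1}\nabla f_k(\beta_{k-1}),\qquad \beta_k=\beta_{k-1}+s_k,\qquad y_k=\nabla f_k(\beta_k)-\nabla f_k(\beta_{k-1}),$$

$$B_k=B_{k-1}-\frac{B_{k-1}s_ks_k'B_{k-1}}{s_k'B_{k-1}s_k}+\frac{y_ky_k'}{y_k's_k}.\tag{2}$$

Put $q_k=X_k'H_{k-1}X_k$. Exact line search on $f_k$ gives $\alpha_k=1/q_k$. To cover shorter steps too, we fix $\eta\in(0,1]$ and take

$$\alpha_k=\frac{\theta_k}{q_k},\qquad \theta_k=1-\frac{1-\eta}{\max\{1,q_k\}}.$$

The default $\eta=1$ is exact line search. By Lemma 5, the iteration becomes

$$\beta_k=\beta_{k-1}+\frac{\theta_k}{q_k}H_{k-1}X_k(Y_k-X_k'\beta_{k-1}),\tag{3}$$

$$B_k=B_{k-1}+\left(1-\frac1{q_k}\right)X_kX_k'.\tag{4}$$

We also use (4) when the residual is zero and (2) is undefined. The matrices then depend only on the covariates.

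For $\eta=1$, equation (3) reads $\beta_k=\beta_{k-1}-H_k\nabla f_k(\beta_{k-1})$. This is a unit step whose Hessian estimate already contains the latest observation. In k-SGD, each $X_kX_k'$ enters the Hessian estimate with a fixed positive coefficient. In (4) the coefficient is random and unbounded below.

An iterate may be inaccurate when $H_k$ is large, so we give such iterates less weight. We set aside $m$ covariates $Z_1,\dots,Z_m$ and define

$$\hat\tau_k=\frac1m\sum_{j=1}^mZ_j'H_kZ_j,\qquad w_k=\max\{1,\hat\tau_k\}^{-1/2},\qquad \bar\beta_n=\frac{\sum_{k=0}^{n-1}w_k\beta_k}{\sum_{k=0}^{n-1}w_k}.\tag{5}$$

The weights never feed back into the iteration. Each step costs $O(p^2+mp)$ operations.

**Algorithm 1: Averaged online BFGS**

**Input:** $\beta_0$, $H_0$, covariates $Z_1,\dots,Z_m$, and $\eta$ (default 1).

1. Set $\beta\leftarrow\beta_0$, $H\leftarrow H_0$, $\hat\tau\leftarrow m^{-1}\sum_jZ_j'H_0Z_j$, $S\leftarrow0$, $W\leftarrow0$.
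2. For each of the $n$ observations $(X,Y)$:
   - $w\leftarrow\max\{1,\hat\tau\}^{-1/2}$, $\ S\leftarrow S+w\beta$, $\ W\leftarrow W+w$;
   - $d\leftarrow HX$, $\ q\leftarrow X'd$, $\ \theta\leftarrow1-(1-\eta)/\max\{1,q\}$;
   - $\beta\leftarrow\beta+\theta d\,(Y-X'\beta)/q$;
   - $H\leftarrow H-(q-1)dd'/q^2$;
   - $\hat\tau\leftarrow\hat\tau-(q-1)\sum_j(Z_j'd)^2/(mq^2)$.

**Output:** $\bar\beta_n=S/W$.

## 3. Analysis of Convergence

Wang and Patel handle the dependence between Hessian and gradient estimates by comparing their method with one that uses a deterministic matrix. That comparison is unavailable here, because $H_k$ need not concentrate (see §4).

Our analysis has two steps. First, we condition on all covariates and show that the noise passes through the iteration with bounded gain. This controls the numerator in (5). Second, we show that $\operatorname{tr}(QH_k)$ is bounded at half of the steps, which controls the denominator.

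We write $\|x\|_A^2=x'Ax$. Assumption 1 specifies the model. Assumption 2 bounds the kurtosis of the covariates, and Assumption 3 limits how often they are extremely small.

**Assumption 1** *The pairs $(X_k,Y_k)$ are i.i.d. and $Y_k=X_k'\beta_*+\varepsilon_k$, where $\mathbb E[\varepsilon_k|X_k]=0$ and $\mathbb E[\varepsilon_k^2|X_k]\le\sigma^2$. The vectors $Z_j$ are independent copies of $X_1$, independent of these pairs.*

**Assumption 2** *The matrix $Q=\mathbb E[X_1X_1']$ is finite and positive definite, and $\mathbb E(v'X_1)^4\le L\|v\|_Q^4$ for all $v$.*

**Assumption 3** *The variables $r_k=X_k'Q^{-1}X_k/p$ satisfy $\mathbb E(\log r_1)^2\le\Lambda^2$, where $\Lambda\ge 0$.*

Invertible linear maps of the covariates leave $L$ and $\Lambda$ unchanged, so neither constant hides a condition number. Both are absolute constants for centered Gaussian designs. Both are finite for any finitely supported design that spans $\mathbb R^p$ and omits the origin.

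Define

$$e_k=\beta_k-\beta_*,\qquad V_k=\|e_k\|_{B_k}^2,\qquad z_k=\frac{X_k'e_{k-1}}{\sqrt{q_k}},\qquad \sigma_0^2=\max\{\sigma^2,V_0\}.$$

**Theorem 1** *Let $X_1,\dots,X_n$ be any fixed nonzero vectors, and let $Y_k=X_k'\beta_*+\varepsilon_k$. If $\eta=1$, then for all real $\varepsilon_1,\dots,\varepsilon_n$,*

$$V_n+\sum_{k=1}^nz_k^2=V_0+\sum_{k=1}^n\varepsilon_k^2.\tag{6}$$

*If the $\varepsilon_k$ are centered and uncorrelated with variances at most $\sigma^2$, then for every $\eta\in(0,1]$, with $z=(z_1,\dots,z_n)'$,*

$$\mathbb E[e_ne_n']\preceq\frac{\sigma_0^2}{\eta}H_n,\qquad \mathbb E[zz']\preceq\frac{\sigma_0^2}{\eta^2}I_n.\tag{7}$$

The second inequality controls all correlations between the normalized errors $z_k$. It replaces a mixing argument in the proof of our main result.

**Theorem 2** *Suppose that Assumptions 1–3 hold, $\eta\in(0,1]$, and*

$$n\ge64Lp,\qquad m\ge16L\log n,\qquad \operatorname{tr}(Q^{-1}B_0)\le np.$$

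*Then there is an event $D$, determined by the covariates, such that $P(D)\ge1-67L^2/n-L/m$ and*

$$\mathbb E\left[\|\bar\beta_n-\beta_*\|_Q^2\,1_D\right]\le\frac{C}{\eta^2}\cdot\frac{\sigma_0^2\,p}{n},\qquad C=2^{11}L\,e^{128L(5+\Lambda)}.\tag{8}$$

For example, take $\eta=1$ and $B_0=\delta I$. Every choice

$$0<\delta\le\min\left\{n\lambda_{\min}(Q),\ \sigma^2/\|e_0\|_2^2\right\}$$

gives the bound $C\sigma^2p/n$. In exact arithmetic the guarantee does not deteriorate as $\delta\to0$, so $\delta$ acts like the diffuse prior of a Kalman filter.

The orders of both the risk and the sample size are optimal. With Gaussian noise and given covariates, the minimax risk is that of ordinary least squares (see [13]). It is infinite for $n<p$, and otherwise it equals

$$\sigma^2\operatorname{tr}\Big(Q\big(\textstyle\sum_kX_kX_k'\big)^{-1}\Big)\ \ge\ \dfrac{\sigma^2p}{\sum_kr_k},\qquad\text{where }\ \mathbb E\textstyle\sum_kr_k=n.\tag{9}$$

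The constant in (8) is very large, and we have not optimized it. The next theorem gives the true constant in high dimension. Let $\mathcal X$ be the $\sigma$-field generated by all the $X_k$ and $Z_j$.

**Theorem 3** *Fix $L$ and $\eta\in(0,1]$. Consider a sequence of problems satisfying Assumptions 1–3, with $\mathbb E[\varepsilon_k^2|X_k]=\sigma^2>0$, $V_0\le\sigma^2$ and $m\ge16L\log n$. Suppose that*

$$p\to\infty,\qquad \frac np\to\infty,\qquad \frac{\operatorname{tr}(Q^{-1}B_0)}{np}\to0,\qquad \mathbb E\left[(r_1-1)^2+(\log r_1)^2\right]\to0.$$

*Then, in probability,*

$$\frac{n}{\sigma^2p}\,\mathbb E\left[\|\bar\beta_n-\beta_*\|_Q^2\,\middle|\,\mathcal X\right]\longrightarrow\frac2{2-\eta}.\tag{10}$$

The design conditions hold for centered Gaussian covariates and for invertible linear images of a uniform vector in $\{\pm1\}^p$. The condition number may grow arbitrarily fast. In view of (9), a small fixed $\eta$ makes BFGS nearly efficient whenever $n\gg p$ in this setting.

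## 4. Examples

Two examples show why we use weights and why we avoid eigenvalue bounds. Both satisfy Assumptions 2 and 3.

First, let $p=1$ and $\eta=1$, with $X_k$ and $\varepsilon_k$ independent standard normal variables. For $k\ge1$ we have $H_k=X_k^{-2}$ and $e_k=\varepsilon_k/X_k$. Thus $H_k$ has infinite mean and the errors are i.i.d. Cauchy. The unweighted average is inconsistent, while Theorem 2 applies to (5).

Second, the optimal rate does not require $B_k$ to approximate any multiple of $Q$.

**Proposition 4** *Let the $X_k$ be i.i.d. uniform on $\{(1,0)',(2,1)',(2,-1)'\}$. For every $B_0\succ0$, almost surely, the condition number of $B_k$ exceeds $k/300$ for all large $k$.*

The proof is in Appendix C.

## 5. Conclusion and Future Goals

Under Assumptions 1–3 and with a small initial matrix, BFGS needs only one observation per step to reach the Kalman rate after weighted averaging. It needs no step-size schedule and no safeguard on its matrix, and its guarantee is independent of conditioning. The following questions are not settled here:

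1. whether a conservation law like (6) can give risk bounds for L-BFGS or for mini-batches;
2. how far the constant in (8) can be reduced;
3. what holds for misspecified models and non-quadratic losses.

## Appendix A. Explicit Update Formulas

**Lemma 5** *Let $B_{k-1}\succ0$ and $X_k\ne0$. If $Y_k\ne X_k'\beta_{k-1}$, then exact line search gives $\alpha_k=1/q_k$, and (2) equals (4) for every $\alpha_k\neq0$. In all cases, (4) gives $B_k\succ0$ and*

$$\det B_k=q_k\det B_{k-1},\qquad H_k=H_{k-1}-\frac{q_k-1}{q_k^2}H_{k-1}X_kX_k'H_{k-1},\qquad H_kX_k=\frac{H_{k-1}X_k}{q_k}.\tag{11}$$

*Let $\rho_k=(1-\theta_k)\sqrt{q_k}$ and $u_k=\rho_kz_k+\theta_k\varepsilon_k$. Then $0\le\rho_k\le1-\eta$, and*

$$V_k-V_{k-1}=u_k^2-z_k^2,\tag{12}$$

$$B_ke_k-B_{k-1}e_{k-1}=X_k\left(u_k-z_k/\sqrt{q_k}\right).\tag{13}$$

**Proof** The step multiplies the residual by $1-\alpha_kq_k$, which vanishes at $\alpha_k=1/q_k$. We have $s_k=tH_{k-1}X_k$ for some $t\ne0$. Hence $B_{k-1}s_k=tX_k$, $y_k=tq_kX_k$, $s_k'B_{k-1}s_k=t^2q_k$ and $y_k's_k=t^2q_k^2$. Substituting into (2) gives (4).

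The matrix $H_{k-1}^{1/2}B_kH_{k-1}^{1/2}$ has eigenvalues $q_k,1,\dots,1$. This proves positive definiteness and the determinant formula. The Sherman–Morrison formula gives the rest of (11). The bound on $\rho_k$ follows from $\sqrt q\le\max\{1,q\}$.

By (3), $X_k'e_k=(1-\theta_k)X_k'e_{k-1}+\theta_k\varepsilon_k=u_k$. Let

$$G=B_{k-1}-X_kX_k'/q_k=B_k-X_kX_k'.$$

Then $GH_{k-1}X_k=0$, so $G(e_k-e_{k-1})=0$. It follows that $Ge_k=Ge_{k-1}$, which is (13). Since $G$ is symmetric, also $e_k'Ge_k=e_{k-1}'Ge_{k-1}$, which is (12). ∎

## Appendix B. The Proofs of Theorems 1, 2 and 3

**Proof of Theorem 1** If $\eta=1$, then $u_k=\varepsilon_k$, and summing (12) gives (6). For general $\eta$, convexity and $0\le\theta_k\le1$ give

$$u_k^2\le\left((1-\eta)|z_k|+\eta\cdot\frac{|\varepsilon_k|}{\eta}\right)^2\le(1-\eta)z_k^2+\frac{\varepsilon_k^2}{\eta}.$$

Summing (12) now yields $V_n+\eta\|z\|^2\le V_0+\|\varepsilon\|^2/\eta$ for all $e_0$ and $\varepsilon$.

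The quantities $B_k$, $q_k$ and $\theta_k$ depend only on the covariates. Therefore

$$\xi=\left(B_0^{1/2}e_0,\ \varepsilon/\sqrt\eta\right)\ \longmapsto\ F\xi=\left(B_n^{1/2}e_n,\ \sqrt\eta\,z\right)$$

is a fixed linear map of $\mathbb R^{p+n}$, and we have just shown that $\|F\|_2\le1$. The matrix $\mathbb E[\xi\xi']$ is block diagonal and is bounded by $(\sigma_0^2/\eta)I$. The same bound then holds for $F\,\mathbb E[\xi\xi']F'$, whose diagonal blocks give (7). ∎

**Conventions.** The algorithm is invariant under $X\mapsto Q^{-1/2}X$, $\beta\mapsto Q^{1/2}\beta$ and $B\mapsto Q^{-1/2}BQ^{-1/2}$. Except in the proof of Proposition 4, we therefore assume $Q=I$, so that $\|X_k\|^2=pr_k$. Let $\mathcal G_k$ be generated by the $Z_j$ and the first $k$ observations. Put

$$\tau_k=\operatorname{tr}H_k,\qquad \tilde w_k=w_k1\{w_k^2\tau_k\le2\},\qquad v_k=\tilde w_{k-1}\sqrt{q_k}.$$

Given $\mathcal X$, the noises are independent and centered, so (7) holds conditionally on $\mathcal X$.

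**Proof of Theorem 2** We first bound the numerator. Write

$$S:=\sum_{k=1}^n\tilde w_{k-1}e_{k-1}=T-N,\tag{14}$$

where

$$T=\sum_{k=1}^n\tilde w_{k-1}X_kX_k'e_{k-1}=\sum_{k=1}^nv_kX_kz_k,\qquad N=\sum_{k=1}^n\tilde w_{k-1}(X_kX_k'-I)e_{k-1}.$$

For any $\mathcal X$-measurable vectors $a_k$, applying (7) to each coordinate gives

$$\mathbb E\left[\Big\|\sum_ka_kz_k\Big\|^2\,\middle|\,\mathcal X\right]\le\frac{\sigma_0^2}{\eta^2}\sum_k\|a_k\|^2.\tag{15}$$

By Lemma 6,

$$\mathbb E\left[\|v_kX_k\|^2\,\middle|\,\mathcal G_{k-1}\right]\le\tilde w_{k-1}^2L\tau_{k-1}p\le2Lp.$$

Hence $\mathbb E\|T\|^2\le2L\sigma_0^2pn/\eta^2$.

The $k$th summand of $N$ is $v_kX_kz_k$ minus its conditional mean given $\mathcal G_{k-1}$. Orthogonality of martingale differences and (7) therefore give

$$\mathbb E\|N\|^2\le\sum_k\mathbb E\left[\|v_kX_k\|^2z_k^2\right]\le2L\sigma_0^2pn/\eta^2.\tag{16}$$

Consequently $\mathbb E\|S\|^2\le8L\sigma_0^2pn/\eta^2$.

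For the denominator, let $D$ be the intersection of the events in Lemmas 7 and 8. It has the stated probability. On $D$ we have $\tilde w_k=w_k$ for all $k<n$. At least $n/2$ of these indices satisfy $\tau_k\le\Gamma$, where $\Gamma=2e^{128L(5+\Lambda)}$. At most $n/4$ of them satisfy $\hat\tau_k>8\tau_k$. Thus at least $n/4$ of the weights are at least $(8\Gamma)^{-1/2}$, and

$$\Big(\sum_{k<n}w_k\Big)^2\ge\frac{n^2}{128\Gamma}.$$

It follows that $\|\bar\beta_n-\beta_*\|^21_D\le128\Gamma\|S\|^2/n^2$. Taking expectations proves (8). ∎

**Proof of Theorem 3** Rescale the responses and parameters so that $\sigma=\sigma_0=1$. Write $\|y\|_{\mathcal X}^2=\mathbb E[\|y\|^2|\mathcal X]$. For scalars, write $a_k\approx a$ if $n^{-1}\sum_{k=1}^n(a_k-a)^2\to0$ in probability. If $a_k\approx a$, $b_k\approx b$ and the $a_k$ are uniformly bounded, then $a_kb_k\approx ab$.

Lemma 9 shows that $\operatorname{tr}B_n=o_P(pn)$ and

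$$\tilde w_{k-1}\approx1,\quad\theta_k\approx\eta,\quad\rho_k\approx1-\eta,\quad\sqrt{r_k}\approx1,\quad\sqrt{r_k/q_k}\approx1,\quad v_k\sqrt{r_k}\approx1.\tag{17}$$

By Lemma 7, all weights with $k<n$ satisfy $\tilde w_k=w_k$ with probability tending to one. Their sum is $n+o_P(n)$ by (17). It therefore suffices to show that $\|S\|_{\mathcal X}^2/(pn)\to2/(2-\eta)$.

*Step 1: reduction to a martingale.* Summing (13) and rearranging gives

$$\eta T=\eta\sum_kX_k\varepsilon_k+\sum_k(\theta_k-\eta)X_k\varepsilon_k+\sum_k\left(\eta v_k-q_k^{-1/2}+\rho_k\right)X_kz_k-B_ne_n+B_0e_0.$$

By (7) and (15), the squared $\mathcal X$-norms of the last four terms are at most

$$p\sum_kr_k(\theta_k-\eta)^2,\qquad\frac p{\eta^2}\sum_kr_k\left(\eta v_k-q_k^{-1/2}+\rho_k\right)^2,\qquad\frac{\operatorname{tr}B_n}{\eta},\qquad\operatorname{tr}B_0.$$

The first two are $o_P(pn)$ by (17), since $\eta-1+(1-\eta)=0$. The last two are $o_P(pn)$ by Lemma 9 and the hypothesis on $B_0$. So (14) gives $\|S-M_n\|_{\mathcal X}=o_P(\sqrt{pn})$, where $M_j=\sum_{k\le j}d_k$ is the $(\mathcal G_j)$-martingale with increments

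$$d_k=X_k\varepsilon_k-\tilde w_{k-1}(X_kX_k'-I)e_{k-1}=X_k(\varepsilon_k-v_kz_k)+\tilde w_{k-1}e_{k-1}.$$

*Step 2: the cross terms.* We have $\|M_n\|^2=\sum_k\|d_k\|^2+2U_n$, where $U_n=\sum_kM_{k-1}'d_k$. We use Lenglart's inequality [9]: a locally square-integrable martingale $U$ started at zero satisfies $\mathbb E|U_n|\le3\,\mathbb E\langle U\rangle_n^{1/2}$, where $\langle U\rangle_n$ is the sum of the conditional variances of its increments.

Assumptions 1 and 2 give

$$\langle U\rangle_n\le\max_{j\le n}\|M_j\|^2\sum_k\left(1+L\|\tilde w_{k-1}e_{k-1}\|^2\right).$$

By (7), $\|\tilde w_ke_k\|_{\mathcal X}^2\le\tilde w_k^2\tau_k/\eta\le2/\eta$. By (16) and Doob's inequality, $\mathbb E\max_j\|M_j\|^2=O(pn)$. Cauchy–Schwarz now yields $\mathbb E|U_n|=O(n\sqrt p)$. Since $p\to\infty$, we conclude that $\mathbb E[U_n|\mathcal X]=o_P(pn)$.

*Step 3: the diagonal terms.* Let $\zeta_k=\mathbb E[z_k^2|\mathcal X]$, so that $\zeta_k\le\eta^{-2}$. Given $\mathcal X$, the variable $z_k$ depends only on earlier noises and is uncorrelated with $\varepsilon_k$. By (17),

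$$\sum_k\|X_k(\varepsilon_k-v_kz_k)\|_{\mathcal X}^2=p\sum_k\left(r_k+r_kv_k^2\zeta_k\right)=p\sum_k(1+\zeta_k)+o_P(pn).$$

Since $\sum_k\|\tilde w_{k-1}e_{k-1}\|_{\mathcal X}^2\le2n/\eta=o(pn)$, the same expansion holds for $\sum_k\|d_k\|_{\mathcal X}^2$.

Finally, sum (12) and take conditional expectations:

$$\mathbb E[V_n|\mathcal X]+\sum_k(1-\rho_k^2)\zeta_k=V_0+\sum_k\theta_k^2.$$

Here $V_0\le1$, and $\mathbb E[V_n|\mathcal X]\le p/\eta=o(n)$ by (7). Using (17) again,

$$\frac1n\sum_k\zeta_k\to\frac{\eta^2}{1-(1-\eta)^2}=\frac\eta{2-\eta}.$$

Thus $\|M_n\|_{\mathcal X}^2/(pn)\to1+\eta/(2-\eta)=2/(2-\eta)$, and Step 1 gives (10). ∎

## Appendix C. Technical Lemmas

**Lemma 6** *Let $X$ satisfy Assumption 2 with $Q=I$, and let $A,\tilde A\succeq0$ with $A\ne0$. Then $\mathbb E[X'AX]=\operatorname{tr}A$ and*

$$\mathbb E\left[X'AX\cdot X'\tilde AX\right]\le L\operatorname{tr}A\operatorname{tr}\tilde A,\qquad P\left(X'AX\ge\tfrac12\operatorname{tr}A\right)\ge\frac1{4L}.$$

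*The mean of $m$ independent copies of $X'AX$ is below $\frac12\operatorname{tr}A$ with probability at most $e^{-m/(8L)}$.*

**Proof** For unit vectors $u$ and $v$, Cauchy–Schwarz gives $\mathbb E[(u'X)^2(v'X)^2]\le L$. Expanding $A$ and $\tilde A$ in their eigenvectors gives the first inequality. The second follows from the Paley–Zygmund inequality.

For the last claim, let $W=X'AX/\operatorname{tr}A$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $\mathbb Ee^{-tW}\le e^{-t+Lt^2/2}$ for $t\ge0$. Apply Chernoff's bound with $t=1/(2L)$. ∎

**Lemma 7** *Suppose that Assumptions 1–3 hold and $m\ge16L\log n$. With probability at least $1-1/n-L/m$,*

$$\hat\tau_k\ge\tau_k/2\ \text{ for all }k<n,\qquad\text{and}\qquad\sum_{k<n}\hat\tau_k/\tau_k\le2n.$$

*On this event, $\tilde w_k=w_k$ for all $k<n$.*

**Proof** Condition on the $X_k$, which fixes every $H_k$. By Lemma 6 and a union bound, the first property fails with probability at most $ne^{-m/(8L)}\le1/n$. When it holds, $w_k^2\tau_k\le\tau_k/\hat\tau_k\le2$.

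The matrix $A=n^{-1}\sum_{k<n}H_k/\tau_k$ has trace one, and

$$\frac1n\sum_{k<n}\frac{\hat\tau_k}{\tau_k}=\frac1m\sum_jZ_j'AZ_j.$$

This variable has mean one and variance at most $L/m$. Chebyshev's inequality gives the second property. ∎

**Proof of Proposition 4** Let $\omega(x)=x-1-\log x\ge0$ and $J=\operatorname{diag}(1,-3)$. All three design points satisfy $x'Jx=1$. By (4) and (11), the quantity $\Psi_k=\log\det B_k-\operatorname{tr}(JB_k)$ has increments $\omega(1/q_k)$.

We have $4(1,0)'=(2,1)'+(2,-1)'$. If the last two points both satisfy $x'H_{k-1}x<2$, the triangle inequality shows that the first satisfies $x'H_{k-1}x<1/2$. So $q_k\notin(1/2,2)$ with conditional probability at least $1/3$, and in that case $\omega(1/q_k)\ge1/6$. The strong law for bounded martingale differences gives $\liminf\Psi_k/k\ge1/18$ almost surely.

Since $B_k\preceq B_0+5kI$, we have $\Psi_k\le O(\log k)+3\lambda_{\max}(B_k)$. Hence $\liminf\lambda_{\max}(B_k)/k\ge1/54$. Also $X_k'H_kX_k=1$ by (11), so $\lambda_{\min}(B_k)\le\|X_k\|^2\le5$. ∎

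## Appendix D. Bounding $\operatorname{tr}H_k$ with High Probability

Taking traces in (4) and summing gives

$$\frac{\operatorname{tr}B_n}{p}+\sum_{k=1}^n\frac{r_k}{q_k}=\frac{\operatorname{tr}B_0}{p}+\sum_{k=1}^nr_k.\tag{18}$$

A large $\tau_{k-1}$ tends to produce a large $q_k$, and hence a large increase in $\log\det B_k$. Counting these increases directly would bring in $\log\det B_0$ in whitened coordinates, and with it the condition number. Instead we add to each eigenvalue a floor proportional to its position in increasing order. The floors make the potential bounded below, while preserving a large increase when $\tau_{k-1}$ is large.

**Lemma 8** *Suppose that Assumptions 1–3 hold with $Q=I$, $n\ge64Lp$ and $\operatorname{tr}B_0\le np$. Let $\ell=128L(5+\Lambda)$ and $\Gamma=2e^\ell$. With probability at least $1-66L^2/n$, at least half of $\tau_0,\dots,\tau_{n-1}$ are at most $\Gamma$.*

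**Proof** For $B\succ0$ with eigenvalues $b_1\le\dots\le b_p$, define

$$\Phi(B)=\sum_{i=1}^p\log\left(b_i+\frac i\Gamma\right).$$

Fix a step $k$. Let $b_i$ and $b_i^+$ be the ordered eigenvalues of $B_{k-1}$ and $B_k$, and let $\Delta_k=\Phi(B_k)-\Phi(B_{k-1})$.

*Step 1: the possible decrease.* If $q_k\ge1$, then $b_i^+\ge b_i$ for all $i$, so $\Delta_k\ge0$. If $q_k<1$, then $b_i^+\le b_i$, and therefore

$$\frac{b_i^++i/\Gamma}{b_i+i/\Gamma}\ge\frac{b_i^+}{b_i}.$$

By (11), this gives $\Delta_k\ge\log q_k$. Since $\log(1/q_k)=\log(r_k/q_k)-\log r_k$, in both cases

$$\Delta_k\ge-\frac{r_k}{q_k}-|\log r_k|.\tag{19}$$

*Step 2: the increase when the trace is large.* Suppose that $\tau_{k-1}>\Gamma$. There is a unique $\lambda>0$, determined by the past, with $\operatorname{tr}(B_{k-1}+\lambda I)^{-1}=\Gamma$. Put $a=X_k'(B_{k-1}+\lambda I)^{-1}X_k$.

Call step $k$ *successful* if $\tau_{k-1}>\Gamma$ and $a\ge\Gamma/2$, and let $\chi_k$ be the indicator of success. By Lemma 6,

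$$\mathbb E[\chi_k|\mathcal G_{k-1}]\ge\frac{1\{\tau_{k-1}>\Gamma\}}{4L}.\tag{20}$$

On a successful step, $q_k\ge a\ge1$, so $b_i^+\ge b_i$. The ordering of the eigenvalues gives

$$\frac{i}{b_i+\lambda}\le\sum_{j\le i}\frac1{b_j+\lambda}\le\Gamma,$$

and hence $b_i+i/\Gamma\le2(b_i+\lambda)$. Using $\log(1+x/2)\ge\frac12\log(1+x)$ for $x\ge0$, we obtain

$$\Delta_k\ge\frac12\sum_i\log\frac{b_i^++\lambda}{b_i+\lambda}=\frac12\log\frac{\det(B_k+\lambda I)}{\det(B_{k-1}+\lambda I)}=\frac12\log\left(1+a-\frac a{q_k}\right)\ge\frac{\log a}2\ge\frac\ell2.\tag{21}$$

*Step 3: the total increase.* By Lemma 6, $\mathbb Er_k=1$ and $\mathbb Er_k^2\le L$. By Chebyshev's inequality, the three bounds

$$\sum_kr_k\le2n,\qquad\sum_k|\log r_k|\le2\Lambda n,\qquad\sum_k\left(\mathbb E[\chi_k|\mathcal G_{k-1}]-\chi_k\right)\le\frac n{16L}\tag{22}$$

fail with probabilities at most $L/n$, $1/n$ and $64L^2/n$, respectively. Since $L\ge1$, these sum to at most $66L^2/n$. Assume (22) from now on.

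By (18), $\operatorname{tr}B_n\le3pn$ and $\sum_kr_k/q_k\le3n$. Concavity of the logarithm gives $\Phi(B_n)\le p\log(3n+p/\Gamma)$. For every $B_0\succ0$,

$$\Phi(B_0)\ge\log\frac{p!}{\Gamma^p}\ge p\log\frac p{e\Gamma}.$$

Since $\Gamma\ge2$ and $p\le n$,

$$\Phi(B_n)-\Phi(B_0)\le p+p\log\left(1+\frac{3\Gamma n}p\right)\le p+p\ell+p\log\left(1+\frac{6n}p\right)\le p\ell+7n.$$

*Step 4: counting.* Apply (21) to the successful steps and (19) to the others. This gives

$$\frac\ell2\sum_k\chi_k\le p\ell+(10+2\Lambda)n,\qquad\text{so}\qquad\sum_k\chi_k\le2p+\frac n{32L}\le\frac n{16L}.$$

By (20) and (22), the number of $k\le n$ with $\tau_{k-1}>\Gamma$ is at most $4L\cdot n/(8L)=n/2$. ∎

**Lemma 9** *Under the hypotheses of Theorem 3, with $Q=I$, we have $\operatorname{tr}B_n=o_P(pn)$ and (17) holds.*

**Proof** We may take $\Lambda=1$, so that $\Gamma$ is fixed. Choose $n_0=o(n)$ with $n_0\ge64Lp$ and $n_0p\ge\operatorname{tr}B_0$. Then $n_0\to\infty$. By Lemma 8 with horizon $n_0$, and by (18), with probability tending to one there is an index $k_0<n_0$ with $\tau_{k_0}\le\Gamma$, and also $\operatorname{tr}B_n\le3pn$.

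On this event, (11) and the inequality between arithmetic and geometric means give

$$\sum_{k=k_0+1}^n\log q_k=\log\det B_n+\log\det H_{k_0}\le p\log\frac{3\Gamma n}p=o(n).$$

Let $t_k=r_k/q_k$ and $\omega(x)=x-1-\log x$. The right side of (18) is $n+o_P(n)$, and $\sum_k|\log r_k|=o_P(n)$. Therefore

$$\frac{\operatorname{tr}B_n}p+\sum_{k\le k_0}t_k+\sum_{k>k_0}\omega(t_k)=k_0+\sum_{k>k_0}(\log q_k-\log r_k)+o_P(n)\le o_P(n).$$

All terms on the left are nonnegative, so $\operatorname{tr}B_n=o_P(pn)$. For each $\delta>0$ there is a constant $C_\delta$ with $|x-1|\le\delta+C_\delta\,\omega(x)$ for all $x>0$. Hence $\sum_{k\le n}|t_k-1|=o_P(n)$. Since $(\sqrt x-1)^2\le|x-1|$, this gives $\sqrt{r_k/q_k}\approx1$. The same inequality gives $\sqrt{r_k}\approx1$.

Let $K$ be uniform on $\{1,\dots,n\}$ and independent of the data. Then $q_K=r_K/t_K\to1$ in probability. The quantities $\theta_k$ and $\rho_k$ are bounded continuous functions of $q_k$, so $\theta_k\approx\eta$ and $\rho_k\approx1-\eta$.

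It remains to treat the weights. Fix $\delta\in(0,1)$ and let $\pi_k=P(|q_k-1|>\delta\,|\,\mathcal G_{k-1})$, so that $\mathbb E\pi_K\to0$. Given $\mathcal G_{k-1}$, the variable $q_k$ has mean $\tau_{k-1}$ and second moment at most $L\tau_{k-1}^2$. Thus

$$(1-\delta)(1-\pi_k)\le\tau_{k-1}\le1+\delta+\tau_{k-1}\sqrt{L\pi_k}.$$

As $\delta$ is arbitrary, $\tau_{K-1}\to1$ in probability. Moreover $\mathbb E(\hat\tau_k/\tau_k-1)^2\le L/m\to0$. It follows that $\tilde w_{K-1}\to1$ and $v_K\to1$ in probability. The weights are bounded by one, so $\tilde w_{k-1}\approx1$.

Finally, $v_k^2\le2q_k/\tau_{k-1}$ gives $\mathbb Ev_K^4\le4L$. Hence $v_K^2$ is uniformly integrable, and

$$\mathbb E|r_Kv_K^2-1|\le\mathbb E|v_K^2-1|+\sqrt{4L\,\mathbb E(r_1-1)^2}\to0.$$

This proves $v_k\sqrt{r_k}\approx1$. ∎
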